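# Simultaneous perturbation stochastic approximation at a sharp minimum: the optimal rate constant under noisy evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a Lipschitz function on $\mathbb R^n$ with a global sharp minimum of constant $\mu$. The $k$-th evaluation has a centred error of variance at most $s^2k^{-\beta}$, where $s,\beta\ge0$. Bounds on the noise, the Lipschitz and sharpness constants and the initial distance are assumed known. We construct a simultaneous perturbation stochastic approximation (SPSA) method that learns its perturbation operator. It converges almost surely, with mean squared error $O(k^{-1-\beta})$, without convexity or semismoothness. Suppose also that the function is directionally differentiable at the minimum and that the method is tuned to a bound on the first-order remainder. Then the error is at most $((1+\beta)s^2\Lambda+o(1))k^{-1-\beta}$, where $\Lambda\le n^2/\mu^2$ is an explicit functional of the Clarke subdifferential of the directional derivative. For Gaussian errors this constant is minimax optimal, even among methods that know the directional derivative. The constant is asymptotic, and the auxiliary steps of the method have a cost exponential in $n$.

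*Keywords:* Simultaneous perturbation; Stochastic approximation; Lipschitz function; Sharp minimum; Optimal design

## 1. Introduction

SPSA methods estimate a search direction from one or two function values at randomly perturbed points (Spall, 1992, 1997). Bartkutė and Sakalauskas (2007) studied them for Lipschitz functions with a sharp minimum. Their Theorem 2 bounds the mean squared distance from the iterate to the minimum of a smoothed function by $O(k^{-1-\beta})$, $0<\beta<1$. It assumes exact function values, semismoothness and a nondegenerate Hessian of the smoothed directional derivative. They expected errors in the function values to slow the convergence, and they asked which perturbation operator is optimal.

For exact values, faster rates are now known. Global search methods converge geometrically or nearly so at a sharp minimum (Munos, 2011; Malherbe and Vayatis, 2017). With subgradients and the optimal value, superlinear convergence is possible for semismooth functions (Charisopoulos and Davis, 2022). We claim no improvement on these rates.

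For errors of constant variance, hierarchical bandit methods give squared error of order $1/k$ up to logarithms. Their constants contain packing numbers that grow exponentially with $n$ (Bubeck et al., 2011; Valko et al., 2013; Bartlett et al., 2019). Methods for convex functions have polynomial constants, which are not sharp (see Lattimore, 2024). Optimal constants are known when noisy gradients are available (Polyak and Juditsky, 1992; Davis et al., 2024), and optimal SPSA perturbations were studied for smooth functions by Sadegh and Spall (1998). To our knowledge, the optimal constant at a sharp minimum has not been determined for noisy function values, even in the convex case.

This paper extends the rate theorem of Bartkutė and Sakalauskas in three respects, for a modified recursion that uses known bounds on the problem constants.

1. The order $k^{-1-\beta}$ is obtained for every $\beta\ge0$, for the distance to the true minimum, and with errors of variance $s^2k^{-\beta}$. The function need only be Lipschitz with a sharp minimum.
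2. If the function is directionally differentiable at the minimum, the limiting constant can be brought arbitrarily close to $(1+\beta)s^2n^2/\mu^2$, or below it. This value does not involve the Lipschitz constant.
3. Given also a bound on the first-order remainder, the method attains the exact minimax constant for Gaussian errors, for every directional derivative. This answers the question of the optimal perturbation operator in the noisy setting.

The construction combines locally optimal designs (Chernoff, 1953; Kiefer, 1974), estimated gains (Venter, 1967), and one-step correction with an estimated nuisance function (Bickel, 1982). The point specific to a sharp minimum is that the directional derivative is homogeneous. It can therefore be learned cheaply on a coarse scale and then used on the scale of the estimation error.

Section 2 gives the assumptions and defines the constant. Section 3 describes the method and establishes its convergence. Section 4 contains the upper and lower bounds, and Section 5 computes the constant in examples. All proofs are in Appendix A.

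## 2. General assumptions and definitions

We consider the problem $f(x)\to\min$, $x\in\mathbb R^n$, under the following assumptions:

**(A)** $f$ is Lipschitz with constant $K$.

**(B)** There is a point $x^*$, $\|x^*\|\le R$, such that $f(x)-f^*\ge\mu\|x-x^*\|$ for all $x$, where $f^*=f(x^*)$ and $\mu>0$.

**(C)** The $k$-th evaluation, made at a point $z$, returns $F(z)=f(z)+\varepsilon_k$. Given all earlier evaluations and all random numbers drawn so far, $\varepsilon_k$ has mean zero and variance at most $s^2k^{-\beta}$.

**(D)** The limit $h(y)=\lim_{t\downarrow0}(f(x^*+ty)-f^*)/t$ exists for every $y$.

The numbers $n,\mu,K,R,s,\beta$ are known, and $C$ denotes constants depending only on them. The value $f^*$ and the function $h$ are unknown. The usual noise model is $\beta=0$, and exact evaluations satisfy (C) with $s=0$ and any $\beta$. We write $\mathbb B$ for the closed unit ball and $\|X\|_q=(E\|X\|^q)^{1/q}$.

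**Remark 1.** Every function that is convex, or semismooth at $x^*$, satisfies (D). The function $h$ is positively homogeneous and $K$-Lipschitz, and $h(y)\ge\mu\|y\|$. It need not be convex. By (A), the limit in (D) is uniform on the unit sphere. Hence

$$|f(x^*+y)-f^*-h(y)|\le\omega(\|y\|)\,\|y\|,\qquad y\in\mathbb R^n,\tag{1}$$

for some nondecreasing $\omega\le K$ with $\omega(0+)=0$. We call such an $\omega$ a *modulus*. Let $\mathcal F(h,\omega)$ be the class of all functions satisfying (A), (B) and (1).

Two compact convex sets are associated with $h$:

$$D^-=\{g:\ g\cdot y\le h(y)\text{ for all }y\},\qquad D^+=\partial h(0).$$

The first is the Fréchet subdifferential of $f$ at $x^*$. The second is the Clarke subdifferential of $h$ at zero. By homogeneity and Theorem 2.5.1 of Clarke (1983), $D^+$ is the closed convex hull of the gradients of $h$ at its points of differentiability in $\mathbb B$. We have

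$$\mu\mathbb B\subset D^-\subset D^+\subset K\mathbb B.$$

If $h$ is convex, then $D^-=D^+$. If $f$ is Clarke regular at $x^*$, both sets equal $\partial f(x^*)$.

For a compact set $D\subset\mathbb R^n$, define

$$\Lambda(D)=\min_\pi\ \operatorname{tr}\big[(\operatorname{Cov}\pi)^{-1}\big].\tag{2}$$

Here $\pi$ runs over the probability measures on $D$, and a singular covariance gives the value $+\infty$. For two compact sets, put

$$d(D,D')=\max_{\|y\|=1}\Big(\max_{g\in D}g\cdot y-\max_{g\in D'}g\cdot y\Big)_+ .$$

**Lemma 1.** *(i) If $D$ is not contained in a hyperplane, then*

$$\Lambda(D)=\max\big\{(\operatorname{tr}M)^2:\ M\succeq0,\ q\in\mathbb R^n,\ \|M(g-q)\|\le1\text{ for all }g\in D\big\}.\tag{3}$$

*(ii) If $D\supset\mu\mathbb B$ is convex, then $\Lambda(D)\le n^2/\mu^2$. If also $d(D,D')<\mu$, then*

$$\Lambda(D')\le\big(1-d(D,D')/\mu\big)^{-2}\Lambda(D).$$

Thus $\sqrt{\Lambda(D)}$ is the largest sum of reciprocal semi-axes of an ellipsoid containing $D$. Part (i) is a form of the equivalence theorem for A-optimal designs (Kiefer, 1974).

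For smoothing we use the Lipschitz density $p(y)\propto(1-\|y\|)_+$ of Bartkutė and Sakalauskas (2007, Example 2). Let $\xi$ have density $p$, and let $\zeta$ be uniform in $\mathbb B$. For an integer $m\ge1$, put $\bar h(u)=Eh(u+\xi/m)$. A change of measure and an integration by parts give

$$\begin{aligned}\bar h(u)&=(n+1)\,E\big[h(u+\zeta/m)(1-\|\zeta\|)\big],\\ \nabla\bar h(u)&=m(n+1)\,E\big[h(u+\zeta/m)\,\zeta/\|\zeta\|\big].\end{aligned}\tag{4}$$

Fix an $m^{-2}$-net $U_m\subset\mathbb B$ of $\mathbb B$ with at most $(3m^2)^n$ points. Let $D_m=\{\nabla\bar h(u):u\in U_m\}$.

**Lemma 2.** *The gradient $\nabla\bar h$ is Lipschitz with constant $(n+1)Km$. Moreover,*

$$d(D^-,D_m)\le(n+3)K/m,\qquad \lim_{m\to\infty}d(D^+,D_m)=0.$$

## 3. Convergence of the method

We first need a rough estimate of $x^*$. It comes from a search on shrinking nets, as in Cabello and Giannopoulos (2024), combined with medians of means (Nemirovski and Yudin, 1983).

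**Lemma 3.** *Let (A) and (B) hold, and let the errors have conditional mean zero and conditional variance at most $s_0^2$, where $s_0$ is known. For every integer $T\ge0$ there is a procedure that makes a nonrandom number of evaluations, at most $T$, and returns a point $c$ with*

$$\|c-x^*\|_4\le C\big(s_0(T+1)^{-1/2}+2^{-\sqrt T/C}\big).$$

The method starts at $x^0=0$ and works in epochs $j=0,1,\dots$. Epoch $j$ has an integer parameter $m_j\ge m_*:=\lceil4(n+3)K/\mu\rceil$. Within the epoch we write

$$m=m_j,\quad N=2^j,\quad \nu=N^{-(1+\beta)/2},\quad \lambda=N^{-\beta/2-1/8},\quad \sigma=m^4\nu .$$

**Step 1 (localization).** Obtain $c$ from Lemma 3, with $T=\lfloor N/m\rfloor$ and $s_0=sN^{-\beta/2}$.

**Step 2 (learning the directional derivative).** For each $u\in U_m$, repeat the following $\lceil\sqrt N\rceil$ times. Draw $\zeta$ and make two new evaluations to compute

$$\Delta=\frac{F(c+\lambda(u+\zeta/m))-F(c)}{\lambda}.$$

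Let $H_u$ be the average of $(n+1)(1-\|\zeta\|)\Delta$, and let $G_u$ be the average of $m(n+1)\Delta\,\zeta/\|\zeta\|$. Let $v$ be the average of all the measurements $F(c)$ made in this step.

**Step 3 (choice of the perturbation operator).** Choose, measurably, probabilities $(w_u)_{u\in U_m}$ attaining $\ell=\Lambda(\{G_u:u\in U_m\})$. Let $\bar G$ and $\Sigma$ be the mean and covariance of $G_u$ under $w$. Put

$$W_u=\begin{cases}\Sigma^{-1}(G_u-\bar G),&\ell\le4n^2/\mu^2,\\ 0,&\text{otherwise.}\end{cases}$$

**Step 4 (stochastic approximation).** For $t=N,\dots,2N-1$, let $y^t$ be the projection of $x^{t-1}$ onto the ball $c+m\nu\mathbb B$. Draw $u$ from $w$ and $\xi$ from $p$, independently, and set

$$g^t=W_u\Big(F\big(y^t+\sigma(u+\xi/m)\big)-v-\sigma H_u\Big),$$

$$x^t=x^{t-1}-\rho_t\,(g^t+x^{t-1}-y^t),\qquad \rho_t=\frac{t^\beta}{A_t},\quad A_t=\sum_{i=1}^t i^\beta .\tag{5}$$

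While $x^{t-1}$ lies in the ball, (5) is a one-measurement SPSA step with gain $\rho_t\sim(1+\beta)/t$. We denote by $\hat x^k$ the latest iterate after $k$ evaluations, counting the evaluations in Steps 1 and 2.

**Theorem 1.** *Let (A)–(C) hold and let $m_j\equiv m\ge m_*$. Then $\hat x^k\to x^*$ almost surely, and*

$$E\|\hat x^k-x^*\|^2\le C_m\,k^{-1-\beta},$$

*where $C_m$ depends only on $m,n,\mu,K,R,s,\beta$.*

Theorem 1 does not use (D), and $f$ may have any number of other local minima.

## 4. Study of the rate of convergence

The main result identifies the constant in this rate.

**Theorem 2.** *Let (A)–(D) hold, and let $\omega$ be a modulus for which (1) holds.*

*(a) If $m_j\equiv m\ge m_*$, then*

$$\limsup_{k\to\infty}k^{1+\beta}E\|\hat x^k-x^*\|^2\le(1+\beta)s^2\Lambda(D^-)+\frac Cm\le(1+\beta)\frac{s^2n^2}{\mu^2}+\frac Cm .$$

*(b) If $m_*\le m_j\le m_*+j$, $m_j\to\infty$ and $m_j^4\,\omega(2^{1-j/8})\to0$, then*

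$$\limsup_{k\to\infty}k^{1+\beta}E\|\hat x^k-x^*\|^2\le(1+\beta)s^2\Lambda(D^+).$$

*Both bounds remain true with the supremum over $f\in\mathcal F(h,\omega)$ placed inside the upper limit.*

**Remark 2.** Part (a) needs no knowledge of $\omega$. For convex $h$ it is within $C/m$ of part (b). In part (b), a suitable sequence exists for every modulus. The single choice $m_j=m_*+\lfloor\ln(j+1)\rfloor$ works whenever $\omega(r)=O(|\ln r|^{-\gamma})$ as $r\to0$ for some $\gamma>0$. This covers all semialgebraic functions satisfying (A) and (B), since their least modulus is semialgebraic and hence bounded by a positive power of $r$ near zero.

In the lower bounds, a *method* is any measurable, possibly randomized, rule that chooses evaluation points adaptively and returns an estimate $\tilde x^k$ after $k$ evaluations. *Gaussian errors* are independent $N(0,s^2k^{-\beta})$ variables with $s>0$.

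**Theorem 3.** *Let $h$ be positively homogeneous and $K$-Lipschitz, with $h(y)\ge\mu\|y\|$. Let $\Theta\subset\mathbb R^{n+1}$ be open and nonempty, and let the errors be Gaussian. There is a finite constant $C'$ such that every method, applied to the functions $f_{\theta,v}(x)=v+h(x-\theta)$, satisfies*

$$\sup_{(\theta,v)\in\Theta}E\|\tilde x^k-\theta\|^2\ge\frac{s^2\Lambda(D^+)}{A_k+C'},\qquad k\ge1.$$

*The method may depend on $h$, $\Theta$ and $k$.*

The functions $f_{\theta,v}$ with $\|\theta\|<R$ belong to $\mathcal F(h,\omega)$, and $A_k\sim k^{1+\beta}/(1+\beta)$. Theorems 2 and 3 therefore give the following.

**Corollary.** *For Gaussian errors, every $h$ as in Theorem 3 and every modulus $\omega$,*

$$\lim_{k\to\infty}k^{1+\beta}\inf_{\text{methods}}\ \sup_{f\in\mathcal F(h,\omega)}E\|\tilde x^k-x^*\|^2=(1+\beta)\,s^2\,\Lambda(\partial h(0)).$$

*The limit is attained by the method of Section 3, tuned as in Theorem 2(b). This method does not depend on $h$.*

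A common modulus is essential for the uniform statement. The next proposition shows this by hiding a well in a small set of directions, a device used in the noiseless lower bounds of Singer and Vondrák (2015) and Cabello and Giannopoulos (2024).

**Proposition.** *Let $n\ge2$ and $K\ge2\mu$, and let the errors be Gaussian. For every sufficiently large $k$ and every method, there is a function satisfying (A), (B) and (D), with $h(y)=2\mu\|y\|$, such that*

$$E\|\tilde x^k-x^*\|^2\ge\frac{(5/4)^{n-1}s^2}{128\,\mu^2A_k}.$$

## 5. Optimal perturbation operators

The measure attaining (2) prescribes how often to perturb in each direction, according to the gradient of $h$ in that direction.

**Example 1.** For $h(y)=\mu\|y\|$ we have $D^+=\mu\mathbb B$ and $\Lambda(D^+)=n^2/\mu^2$. Uniformly distributed directions are optimal. This is the worst case for a given $\mu$.

**Example 2.** Let $h(y)=\sum_ia_i|y_i|$ with $a_i>0$, the test class of Bartkutė and Sakalauskas (2007). Then $D^+=\prod_i[-a_i,a_i]$. Every covariance $\Sigma$ of a measure on this box satisfies

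$$\operatorname{tr}\Sigma^{-1}\ge\sum_i\Sigma_{ii}^{-1}\ge\sum_ia_i^{-2}.$$

Equality holds for the uniform measure on the vertices. Hence $\Lambda(D^+)=\sum_ia_i^{-2}$, and the Bernoulli directions of Spall (1992) are optimal.

**Example 3.** For $h(y)=\max_i|y_i|$, the set $D^+$ is the convex hull of the vectors $\pm e_i$. Taking $M=I$ in (3) gives $\Lambda(D^+)\ge n^2$, and the uniform measure on these vectors attains this value. Here the coordinate directions of Kiefer and Wolfowitz (1952) are optimal.

## 6. Conclusions and future research

For Lipschitz functions with a sharp minimum and known bounds on the problem constants, a modified SPSA method attains the order $k^{-1-\beta}$ under errors of variance $s^2k^{-\beta}$. Given a modulus of directional differentiability, it also attains the exact minimax constant for Gaussian errors. Not knowing the directional derivative costs nothing asymptotically.

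Two limitations remain. The nets in Steps 1 and 2 have size exponential in $n$, so the limit may be approached slowly. We have also not decided whether one method can attain the exact constant for all moduli at once.

## Appendix A

**Proof of Lemma 1.** (i) The minimum in (2) exists by weak compactness and lower semicontinuity, and it is finite. Let $\pi$ attain it, with mean $\bar g$ and covariance $\Sigma$. For any $(M,q)$ feasible in (3), the Cauchy–Schwarz inequality gives

$$(\operatorname{tr}M)^2\le\operatorname{tr}(M\Sigma M)\operatorname{tr}\Sigma^{-1}\le\Lambda(D)\int\|M(g-q)\|^2d\pi\le\Lambda(D).$$

Conversely, fix $g\in D$ and give it additional mass $t$, scaling $\pi$ by $1-t$. The covariance becomes $(1-t)\Sigma+t(1-t)(g-\bar g)(g-\bar g)^T$. The derivative of the trace of its inverse at $t=0$ is

$$\operatorname{tr}\Sigma^{-1}-\|\Sigma^{-1}(g-\bar g)\|^2,$$

and it is nonnegative by optimality. So $M=\Sigma^{-1}/\sqrt{\Lambda(D)}$ and $q=\bar g$ are feasible, and they give equality.

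(ii) By (2), $\Lambda$ decreases under inclusion and $\Lambda(tD)=t^{-2}\Lambda(D)$. By (3), it is unchanged on passing to the convex hull. The uniform measure on the sphere of radius $\mu$ gives $\Lambda(D)\le n^2/\mu^2$. The support function of $D$ is at least $\mu$ on unit vectors, so $\operatorname{conv}D'\supset(1-d(D,D')/\mu)D$. The last claim follows. □

**Proof of Lemma 2.** The Lipschitz bound follows from (4).

Let $\|y\|=1$. Since $|\bar h-h|\le K/m$, the mean value theorem gives $t\in(0,1)$ with $\nabla\bar h(ty)\cdot y\ge h(y)-2K/m$. Replacing $ty$ by a nearest point of $U_m$ loses at most $(n+1)K/m$. The support function of $D^-$ is at most $h$, and the bound on $d(D^-,D_m)$ follows.

Now let $h$ be differentiable at $u\in\mathbb B$, and take $u_m\in U_m$ within $m^{-2}$ of $u$. Formula (4) reproduces the gradient of an affine function. Therefore

$$\|\nabla\bar h(u_m)-\nabla h(u)\|\le m(n+1)\sup_{\|z\|\le2/m}|h(u+z)-h(u)-\nabla h(u)\cdot z|\to0 .$$

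At every unit vector, the lower limit of the support functions of $D_m$ is thus at least the support function of $D^+$. All these functions are $K$-Lipschitz, so $d(D^+,D_m)\to0$. □

**Proof of Lemma 3.** Let $\mathcal N\subset\mathbb B$ be a $\mu/(4K)$-net of $\mathbb B$ with $Q\le(1+8K/\mu)^n$ points. Fix a depth $J\ge0$, and put $r_i=R2^{-i}$ and $c_0=0$. For $i=0,\dots,J-1$, estimate $f$ at every point of $c_i+r_i\mathcal N$, and let $c_{i+1}$ be a point with the least estimate. Return $c=c_J$.

Call stage $i$ *accurate* if all its estimates have error at most $\mu r_i/8$. If it is accurate and $\|c_i-x^*\|\le r_i$, then

$$f(c_{i+1})-f^*\le\mu r_i/4+2\mu r_i/8,$$

so $\|c_{i+1}-x^*\|\le r_{i+1}$ by (B). Hence $\|c-x^*\|\le r_J$ if all stages are accurate. If stage $i$ is the first inaccurate one, then $\|c-x^*\|\le r_i+\sum_{i'\ge i}r_{i'}\le3r_i$.

Put $l=J-i$ and $\alpha=2^{-7}/Q$. At stage $i$, each estimate is the median of $2l-1$ averages, each formed from $1+\lfloor64s_0^2/(\alpha\mu^2r_i^2)\rfloor$ new evaluations. By Chebyshev's inequality, an average has error above $\mu r_i/8$ with conditional probability at most $\alpha$. The median has such an error only if at least $l$ averages do, which has probability at most $(4\alpha)^l$. So the stage is inaccurate with probability at most $Q(4\alpha)^l\le2^{-5l}$, and

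$$E\|c-x^*\|^4\le r_J^4+81\,r_J^4\sum_{l\ge1}2^{4l}2^{-5l}=82\,r_J^4 .$$

The number of evaluations is at most

$$\sum_{l=1}^JQ(2l-1)\big(1+Cs_0^24^{J-l}\big)\le QJ^2+Cs_0^24^J.$$

Take the largest $J$ whose cost is at most $T$. Then $Q(J+1)^2+Cs_0^24^{J+1}\ge T+1$. One of the two terms is at least $(T+1)/2$, and this gives the stated bound on $r_J$. □

The next lemma describes one epoch. Let $E_t$ denote conditional expectation given everything that precedes the random draws for $g^t$. Put

$$\Omega=\{\ell\le4n^2/\mu^2\},\qquad \delta_G=\max_{u\in U_m}\|G_u-\nabla\bar h(u)\|,\qquad \tau_j=\omega(2^{1-j/8})+2^{-j/9}.$$

Let $\ell^*=\ell$ on $\Omega$ and $\ell^*=0$ elsewhere.

**Lemma 4.** *Let (A)–(C) hold. Suppose that (1) holds for some positively homogeneous $K$-Lipschitz function $h\ge\mu\|\cdot\|$ and some nondecreasing $\omega\le K$, not necessarily vanishing at zero. If $j\ge C$ and $m_*\le m\le m_*+j$, there is a random variable $B_j$ such that, for all $t$ in epoch $j$,*

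$$\|E_t(y^t-g^t)-x^*\|\le B_j,\qquad \|B_j\|_2\le C\nu\,(m^{-1}+m^4\tau_j),\tag{1A}$$

$$E\|g^t\|^2\le s^2t^{-\beta}E\ell^*+CN^{-\beta-1/2},\qquad \|\delta_G\|_2\le Cm\tau_j .\tag{2A}$$

**Proof.** Write $\tau=\tau_j$. Since $m\le m_*+\log_2N$, every fixed power of $m$ is negligible against every positive power of $N$.

Each evaluation in the epoch has number at least $N$, so its error has variance at most $s^2N^{-\beta}$. Put $r=\|c-x^*\|+m\nu$. Then $\|y^t-x^*\|\le r$ throughout the epoch, and Lemma 3 gives

$$\|r\|_4\le Cm\nu.\tag{3A}$$

*Errors of Step 2.* For $\|z\|\le2$, conditions (A) and (1) give

$$\left|\frac{f(c+\lambda z)-f(c)}{\lambda}-h(z)\right|\le\frac{2Kr}{\lambda}+2\omega(2\lambda).$$

Condition on the outcome of Step 1. By (4), the biases of $H_u$ and $G_u/m$ are at most $C(r/\lambda+\tau)$, uniformly in $u$.

The conditional second moment of $\Delta$ is at most $C(1+N^{-\beta}\lambda^{-2})\le CN^{1/4}$. The centred summands in each average are martingale differences, so the variances of $H_u$ and $G_u/m$ are at most $CN^{-1/4}$. The sum of these variances over $U_m$ is at most $C(3m^2)^nN^{-1/4}\le C\tau^2$.

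With $\delta_H=\max_u|H_u-\bar h(u)|$, we obtain

$$E\big[\delta_H^2+\delta_G^2/m^2\mid\text{Step 1}\big]\le C(\tau^2+r^2/\lambda^2).$$

Now use (3A) and $m\nu/\lambda=mN^{-3/8}\le C\tau$ to get

$$\|\delta_H\|_2\le C\tau,\qquad\|\delta_G\|_2\le Cm\tau,\qquad\|r\,\delta_G\|_2\le Cm^2\nu\tau.\tag{4A}$$

By Lemma 2 and the choice of $m_*$, we have $d(D^-,D_m)\le\mu/4$. If $\delta_G\le\mu/4$, Lemma 1(ii) then shows that $\Omega$ occurs. Hence

$$P(\Omega^c)\le Cm^2\tau^2.\tag{5A}$$

*Conditional mean in Step 4.* Put $e=y^t-x^*$ and $z=u+\xi/m$. By (1) and homogeneity,

$$\big|f(y^t+\sigma z)-f^*-\sigma h(z+e/\sigma)\big|\le3\sigma\omega(3\sigma)+3Kr^2/\sigma .$$

Indeed, the first term bounds the left side when $r\le\sigma$, and the second bounds it when $r>\sigma$. For $j\ge C$ we have $3\sigma\le2N^{-1/8}$, so $\omega(3\sigma)\le\tau$.

Average over $\xi$, and expand $\bar h$ at $u$ using Lemma 2. Given the past and $u$, the mean of the measurement equals

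$$f^*+\sigma H_u+G_u\cdot e+b_u,$$

where

$$|b_u|\le\bar b:=\sigma\delta_H+r\delta_G+3\sigma\tau+Cmr^2/\sigma .$$

By (3A), (4A) and $\sigma=m^4\nu$, we have $\|\bar b\|_2\le C\nu(m^4\tau+m^{-1})$.

On $\Omega$, the definition of $W_u$ gives

$$\sum_uw_uW_u=0,\qquad\sum_uw_uW_uG_u^T=I,\qquad\sum_uw_u\|W_u\|^2=\ell.\tag{6A}$$

Consequently $E_t(y^t-g^t)-x^*=-\sum_uw_uW_ub_u$ on $\Omega$, and the norm of this vector is at most $\sqrt\ell\,\bar b$. Outside $\Omega$ we have $g^t=0$, and the norm is at most $r$.

Take $B_j=(2n/\mu)\bar b+r\mathbf 1_{\Omega^c}$. By (3A) and (5A),

$$\|r\mathbf 1_{\Omega^c}\|_2\le\|r\|_4P(\Omega^c)^{1/4}\le C\nu(m^3\tau)^{1/2}\le C\nu(m^{-1}+m^4\tau).$$

This proves (1A).

*Second moment in Step 4.* For all $u$ and $\xi$,

$$|f(y^t+\sigma z)-v-\sigma H_u|\le V:=K(r+2\sigma)+|v-f(c)|+\sigma(2K+\delta_H).$$

Since $v$ averages at least $\sqrt N$ measurements, $\|V\|_2\le CN^{-\beta/2-1/4}$.

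The evaluation used in $g^t$ has number at least $t$, and its error is centred given the past, $u$ and $\xi$. So (6A) yields

$$E_t\|g^t\|^2\le\ell^*(s^2t^{-\beta}+V^2).$$

As $\ell^*\le4n^2/\mu^2$, this proves (2A). □

We record three facts used in the proofs of both Theorems 1 and 2.

First, (5) can be written as $A_tx^t=A_{t-1}x^{t-1}+t^\beta(y^t-g^t)$, with $A_0=0$. Therefore

$$x^t-x^*=\frac1{A_t}\sum_{i\le t}i^\beta\eta_i+\frac1{A_t}\sum_{i\le t}i^\beta\big(E_i(y^i-g^i)-x^*\big),\tag{7A}$$

where the $\eta_i=E_ig^i-g^i$ are martingale differences with $E\|\eta_i\|^2\le E\|g^i\|^2$.

Second, only finitely many epochs fall outside the range of Lemma 4. In each of them, $y^t-x^*$ and $g^t$ have second moments bounded uniformly in $f$, because $\|c-x^*\|\le3R$ and $\sum_uw_u\|W_u\|^2\le4n^2/\mu^2$. These epochs contribute $O(t^{-1-\beta})$ to the $L^2$ norm of (7A), which is negligible.

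Third, let $t(k)$ be the nonrandom index with $\hat x^k=x^{t(k)}$. If evaluation $k$ belongs to epoch $J$, then $t(k)\ge2^J-1$ and

$$k-t(k)\le\sum_{j\le J}\Big(2^j/m_j+2(3m_j^2)^n\lceil2^{j/2}\rceil\Big).$$

For the sequences $(m_j)$ in both theorems, it follows that

$$\limsup_k k/t(k)\le1+2\limsup_j m_j^{-1}.\tag{8A}$$

**Proof of Theorem 1.** By (A) and (B), inequality (1) holds with $h=\mu\|\cdot\|$ and $\omega\equiv K$. Lemma 4 gives

$$\|B_j\|_2\le C_m2^{-j(1+\beta)/2},\qquad E\|\eta_t\|^2\le C_mt^{-\beta}.$$

The first term of (7A) therefore has second moment at most $C_m/A_t$. The second has $L^2$ norm at most

$$\frac{C_m}{A_t}\sum_{j:\,2^j\le t}2^{j(1+\beta)/2}\le C_mt^{-(1+\beta)/2}.$$

Together with (8A), this proves the rate.

Since $\sum_j\|B_j\|_2<\infty$, we have $B_j\to0$ almost surely, so the second term of (7A) tends to zero. The martingale $\sum_t\rho_t\eta_t$ is bounded in $L^2$ and converges almost surely. By Kronecker's lemma, the first term of (7A) also tends to zero. □

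**Proof of Theorem 2.** In both parts $m_j^4\tau_j\to0$. Put $\gamma=\lim_jm_j^{-1}$. Let $D=D^-$ in part (a) and $D=D^+$ in part (b), and put $d_*=\limsup_jd(D,D_{m_j})$. By Lemma 2, $d_*\le(n+3)K/m\le\mu/4$ in part (a), and $d_*=0$ in part (b).

By (2A), $\delta_G\to0$ in probability as $j\to\infty$. Also,

$$d\big(D,\{G_u:u\in U_{m_j}\}\big)\le d(D,D_{m_j})+\delta_G,$$

and $\ell^*$ is bounded. Lemma 1(ii) therefore gives

$$\limsup_jE\ell^*\le\bar\ell:=(1-d_*/\mu)^{-2}\Lambda(D).$$

By (2A), $E\|\eta_t\|^2\le(s^2\bar\ell+o(1))t^{-\beta}$. Hence the first term of (7A) has second moment at most $(s^2\bar\ell+o(1))/A_t$. By (1A), the second term has $L^2$ norm at most

$$\frac C{A_t}\sum_{j:\,2^j\le t}2^{j(1+\beta)/2}\big(m_j^{-1}+m_j^4\tau_j\big)+O(t^{-1-\beta})\le(C\gamma+o(1))\,t^{-(1+\beta)/2}.$$

Adding the two bounds and using (8A), we obtain

$$\limsup_kk^{1+\beta}E\|\hat x^k-x^*\|^2\le(1+2\gamma)^{1+\beta}\Big(s\sqrt{(1+\beta)\bar\ell}+C\gamma\Big)^2 .$$

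In part (b), $\gamma=0$ and $\bar\ell=\Lambda(D^+)$. In part (a), $\gamma=1/m$, $\bar\ell\le\Lambda(D^-)+C/m$ and $\Lambda(D^-)\le n^2/\mu^2$. This gives both claims.

Every estimate above depends on $f$ only through $h$ and $\omega$, so the bounds are uniform over $\mathcal F(h,\omega)$. □

**Proof of Theorem 3.** We follow the argument of the van Trees inequality (Gill and Levit, 1995), with directions supplied by Lemma 1.

Give $(\theta,v)$ a prior density $\pi=\phi^2$, where $\phi$ is smooth and compactly supported in $\Theta$. It suffices to bound the Bayes risk, which we may assume finite. By conditioning on the random numbers of the method, we may also assume that the method is deterministic.

Let $(M,q)$ attain (3) for $D^+$, and let $M_1,\dots,M_n$ be the columns of $M$. Let $\partial_i$ denote differentiation in $(\theta,v)$ along the vector $(M_i,\,q\cdot M_i)$. Wherever $h$ is differentiable at $z-\theta$,

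$$\partial_if_{\theta,v}(z)=-M_i\cdot(\nabla h(z-\theta)-q).$$

Since $\nabla h(z-\theta)\in D^+$, it follows that

$$\sum_i\big(\partial_if_{\theta,v}(z)\big)^2\le1.\tag{9A}$$

Put $\partial_if_{\theta,v}(z)=0$ at the remaining points.

Let $Y_1,\dots,Y_k$ be the observations. The $t$-th evaluation point $z_t$ is a function of $Y_1,\dots,Y_{t-1}$. The joint density of the parameters and observations is proportional to

$$\pi(\theta,v)\prod_{t\le k}\exp\Big(-\frac{t^\beta(Y_t-f_{\theta,v}(z_t))^2}{2s^2}\Big).$$

For fixed observations, this is a compactly supported Lipschitz function of $(\theta,v)$. By Rademacher's and Fubini's theorems, its logarithmic derivative along $\partial_i$ is almost surely

$$S_i=\partial_i\ln\pi+s^{-2}\sum_{t\le k}t^\beta\varepsilon_t\,\partial_if_{\theta,v}(z_t).$$

Given $(\theta,v)$, the terms of the sum are martingale differences. Thus (9A) gives

$$\sum_iES_i^2\le I_\pi+A_k/s^2,\qquad I_\pi=4\sum_i\int(\partial_i\phi)^2<\infty .$$

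Integration by parts in $(\theta,v)$ gives $E[(\tilde x^k_i-\theta_i)S_i]=M_{ii}$. Summing over $i$ and applying the Cauchy–Schwarz inequality, we get

$$\Lambda(D^+)=(\operatorname{tr}M)^2\le E\|\tilde x^k-\theta\|^2\,\big(I_\pi+A_k/s^2\big).$$

This is the claim, with $C'=s^2I_\pi$. □

**Proof of the Proposition.** Put $\delta=(4/5)^{n-1}$ and $r^2=s^2/(32\mu^2\delta A_k)$, and let $k$ be so large that $r\le R$. For a unit vector $u$, define

$$f_0(x)=\mu\sqrt{\tfrac85(\|x\|^2+r^2)},\qquad f_u(x)=\operatorname{median}\big\{\mu\|x-ru\|,\ f_0(x),\ 2\mu\|x-ru\|\big\}.$$

Each $f_u$ satisfies (A) and (B) with $x^*=ru$, and it equals $2\mu\|x-ru\|$ near this point.

The number $\mu\sqrt{8/5}\,\|x-ru\|$ lies between $\mu\|x-ru\|$ and $2\mu\|x-ru\|$, and it differs from $f_0(x)$ by at most $2\mu r\sqrt{8/5}$. Hence $(f_u-f_0)^2\le8\mu^2r^2$ everywhere.

If $|u\cdot x|\le\frac35\|x\|$, then

$$\tfrac25(\|x\|^2+r^2)\le\|x-ru\|^2\le\tfrac85(\|x\|^2+r^2),$$

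so $f_u(x)=f_0(x)$. Let $u$ be uniform on the sphere. For fixed $x$, the condition $|u\cdot x|\le\frac35\|x\|$ fails with probability at most $(1-9/25)^{(n-1)/2}=\delta$. This is because $u_1^2$ has the law $\mathrm{Beta}(\frac12,\frac{n-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{n-1}2)$.

Let $P_0$ and $P_u$ be the laws of the first $k$ evaluations and the output under $f_0$ and $f_u$. Under $P_0$ the evaluation points do not depend on $u$. The chain rule for relative entropy therefore gives

$$E_u\,\mathrm{KL}(P_0\,\|\,P_u)\le4\mu^2r^2\delta A_k/s^2=1/8 .$$

By Pinsker's inequality, the mean total variation distance is at most $1/4$.

Under $P_0$ the output is independent of $u$. The event $\|\tilde x^k-ru\|<r$ requires $u\cdot\tilde x^k>0$, so it has probability at most $1/2$. Hence, for some $u$, the error under $P_u$ is at least $r$ with probability at least $1/4$. The mean squared error is then at least $r^2/4$, as stated. □
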